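\documentclass[11pt, a4paper]{article}
\usepackage[textwidth=7in, textheight=25cm, nohead]{geometry}
\usepackage{amssymb, amsmath, amsthm, natbib}
\numberwithin{equation}{section}
\bibpunct{(}{)}{,}{a}{,}{,}
\newtheorem*{theorem}{Theorem}
\def\ppn{\vskip 6pt \noindent}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Ps{\mathcal{P}}
\def\Ns{\mathcal{N}}
\newcommand{\toL}{\overset{\mathcal{L}}{\longrightarrow}}
\DeclareMathOperator{\cov}{Cov}

\begin{document}
\title{A short proof of asymptotic normality for local-likelihood transformation kernel density estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Geenens and Wang estimate the density of a positive random variable by mapping the data to the real line, fitting a local log-polynomial model there, and mapping the fit back. Their main theoretical result is the asymptotic normality of this estimator, with explicit bias and variance for a generic transformation. It rests on the limit theory of local likelihood, which they quote. This paper proves the result from scratch. One linear combination of the likelihood equations says that the estimator is exactly an ordinary kernel estimator, minus the bias which that kernel would have under the fitted model. A crude bound on the fitted coefficients makes this correction deterministic to the required order. The same argument serves the log-linear and log-quadratic cases, allows the Gaussian kernel, needs smoothness only at the point of estimation, and covers strongly mixing data. A sign in the log-quadratic bias is corrected along the way.
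\end{abstract}

\section{Introduction}\label{sec:intro}

A kernel estimator of a density $f_X$ on $\R^+=(0,+\infty)$ loses mass across the origin. An old remedy \citep{Copas80} is to smooth the transformed observations $Y_k=T(X_k)$ instead, where $T$ maps $\R^+$ onto $\R$. Following the treatment of the unit interval in \cite{Geenens14}, \cite{GW16} proposed to estimate the density $f_Y$ of the $Y_k$'s by local likelihood. They stated that the resulting estimators of $f_X$ are asymptotically normal, with bias of order $h^2$ for a log-linear fit and $h^4$ for a log-quadratic fit, $h$ being the bandwidth. Their derivation is a change of variable in the corresponding statements for $f_Y$, which are taken from \cite{Loader96} and \cite{Hjort96}. The real work lies in those statements.

\ppn \cite{Loader96} treats compactly supported kernels. \citet[Sections 3--4]{Hjort96} centre the estimator at a `best local parametric approximant', defined implicitly and depending on $h$. They obtain the variance from the sandwich matrix of M-estimation, and the bias by matching powers of $h$ in the equations for the approximant. With three parameters this matching goes up to $h^6$. The closest work to the present one is \cite{Strahl20}, who study the multivariate log-quadratic estimator and its derivatives, for densities with four bounded continuous derivatives and kernels with an exponential moment. They show that it exists with probability tending to one, and relate it through linear expansions to an estimator that matches local moments.

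\ppn The difficulty in the log-quadratic case is that the model misses $f_Y$ by $O(h^3)$ over the smoothing window, whereas the bias is of order $h^4$. A first-order analysis of the fitted coefficients thus appears too coarse. The point of this paper is that it suffices, provided that the likelihood equations are used a second time, in the form of the exact identity (\ref{eqn:key}). In that identity, the fitted slope and curvature enter only through a term which is already as small as the estimation error. No best approximant, sandwich matrix or higher-order solution of the likelihood equations is then needed, and odd and even degrees are treated together. For independent data, the tools are Taylor's formula, the inverse function theorem and Lindeberg's theorem.

\ppn Several ingredients are borrowed. Reading the likelihood equations as moment equations goes back to \cite{Loader96}. The fourth-order kernel $L$ used below is the usual equivalent kernel of local quadratic fitting. \citet[Section 4]{Hjort96} recognised it in their final formulae, and wrote the bias of two- and four-parameter fits as a derivative of the true density minus that of the model. \cite{Hall02} compared local likelihood with higher-order kernels. The kernel estimator based on $L$ is the univariate moment-matching estimator of \cite{Strahl20}, whose exponential moment condition is also adopted. What is offered here is a shorter proof, in which this kernel is the starting point of the calculation.

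\ppn Section \ref{sec:transf} defines the estimators. Section \ref{sec:asympt} states the theorem and proves it, first for the naive estimator, then for the local-likelihood ones, and finally under dependence. The main argument is Subsection \ref{subsec:red}. Section \ref{sec:ccl} concludes.

\section{Transformation estimators}\label{sec:transf}

\subsection{Transformation and naive estimator}

Let $T$ be a smooth bijection from $\R^+$ to $\R$ with $T'>0$, let $X_1,\ldots,X_n$ have density $f_X$, and put $Y_k=T(X_k)$. Throughout, $x>0$ is fixed, $y=T(x)$ and $U_k=(Y_k-y)/h$. The two densities are linked by $f_X(x)=T'(x)f_Y(y)$. For a function $W$, write
\[ \hat f[W]=\frac1{nh}\sum_{k=1}^n W(U_k). \]
Given a symmetric kernel $K$, the `naive' estimator of $f_X(x)$ is $T'(x)\hat f[K]$. It will be denoted by $\tilde f_X^{(T,0)}(x)$.

\subsection{Local-likelihood estimators}

Let $\Ps_p$ be the space of polynomials of degree at most $p$, identified with $\R^{p+1}$ through their coefficients. For $p=1,2$, let $\tilde P$ maximise
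\begin{equation}
\ell(P)=\hat f[PK]-\int K(u)e^{P(u)}\,du,\qquad P\in\Ps_p. \label{eqn:crit}
\end{equation}
With $P(u)=\sum_j a_jh^ju^j$, this is criterion (2.5) of \cite{GW16} divided by $nh$. The local log-linear ($p=1$) and log-quadratic ($p=2$) estimators are
\[ \tilde f_Y^{(p)}(y)=e^{\tilde P(0)},\qquad \tilde f_X^{(T,p)}(x)=T'(x)\,\tilde f_Y^{(p)}(y). \]
They may be defined arbitrarily when there is no unique maximiser.

\section{Asymptotic properties}\label{sec:asympt}

Set $r=2$ for $p=0,1$ and $r=4$ for $p=2$. The assumptions are as follows.
\begin{itemize}\itemsep0em
\item[(A1)] $K$ is a symmetric probability density, and $\mu_j=\int u^jK$ and $\nu_j=\int u^jK^2$ are finite for all $j\ge0$. As $n\to\infty$, $h\to0$ and $nh\to\infty$.
\item[(A2)] $f_X$ is $r$ times differentiable at $x$. If $p\geq1$, then $f_X(x)>0$.
\item[(A3)] Either $f_Y$ is bounded, or $u^jK(u)\to0$ as $|u|\to\infty$ for all $j$. If $p\ge1$, then $\int K(u)e^{\eta|u|^p}du<\infty$ for some $\eta>0$.
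\end{itemize}
Assumption (A3) spells out tail conditions which \cite{GW16} leave tacit. The Gaussian kernel and all compactly supported kernels satisfy it, whatever the density. Its first part is the usual guard against distant poles of $f_Y$. Its second part cannot be avoided: without it, $\ell(P)=-\infty$ whenever the coefficient of $u^p$ is positive, so that for $p=1$, say, no slope could be fitted at all.

\ppn Define $L=K$ for $p=0,1$, and
\[ L(u)=\frac{\mu_4-\mu_2u^2}{\mu_4-\mu_2^2}\,K(u)\qquad\text{for } p=2. \]
In each case $L$ is $K$ times an element of $\Ps_p$, and
\begin{equation}
\int L=1,\qquad \int u^jL=0\quad(0<j<r). \label{eqn:L}
\end{equation}
The constants $\kappa_p=\int u^rL$ and $V_p=\int L^2$ are
\[ \kappa_0=\kappa_1=\mu_2,\quad V_0=V_1=\nu_0,\quad \kappa_2=\frac{\mu_4^2-\mu_2\mu_6}{\mu_4-\mu_2^2},\quad V_2=\frac{\mu_4^2\nu_0-2\mu_2\mu_4\nu_2+\mu_2^2\nu_4}{(\mu_4-\mu_2^2)^2}. \]

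\begin{theorem}
Let $p\in\{0,1,2\}$, let the $X_k$'s be independent, and assume (A1)--(A3). For $p\ge1$, the criterion (\ref{eqn:crit}) has a unique maximiser with probability tending to one. In all three cases,
\begin{equation}
\tilde f_X^{(T,p)}(x)=f_X(x)+\frac{\kappa_p}{r!}h^r\,b_T^{(p)}(x)+\frac{Z_n}{\sqrt{nh}}+o_P(h^r),\qquad Z_n\toL\Ns\big(0,V_pT'(x)f_X(x)\big), \label{eqn:exp}
\end{equation}
where $b_T^{(p)}$ is given by (\ref{eqn:b0}), (\ref{eqn:b1}) and (\ref{eqn:b2}) below. In particular, if $h=O(n^{-1/(2r+1)})$,
\begin{equation}
\sqrt{nh}\left(\tilde f_X^{(T,p)}(x)-f_X(x)-\frac{\kappa_p}{r!}h^r\,b_T^{(p)}(x)\right)\toL\Ns\big(0,V_pT'(x)f_X(x)\big). \label{eqn:clt}
\end{equation}
The same holds for dependent observations satisfying (A4) of Subsection \ref{subsec:dep}.
\end{theorem}

\noindent For $p=0,1,2$, statement (\ref{eqn:clt}) is (3.2), (3.8) and (3.11) of \cite{GW16}, with one correction: their (3.11) has $-\kappa_2$ in place of $\kappa_2$. For the Gaussian kernel $\kappa_2/4!=-1/8$, in agreement with \citet[Section 3.2]{Geenens14}. The rate condition on $h$, which they state only for the naive estimator, serves to discard the last term of (\ref{eqn:exp}).

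\subsection{Naive estimator}\label{subsec:naive}

Two classical facts about kernel estimators \citep{Parzen62} are needed. For $W=qK$ with $q\in\Ps_p$,
\begin{gather}
\E\hat f[W]=\int W(u)f_Y(y+hu)\,du=\sum_{j=0}^r\frac{h^j}{j!}f_Y^{(j)}(y)\int u^jW+o(h^r), \label{eqn:mean}\\
\sqrt{nh}\,\big(\hat f[W]-\E\hat f[W]\big)\toL\Ns\Big(0,f_Y(y)\int W^2\Big). \label{eqn:kclt}
\end{gather}
Here is their proof under the present assumptions. Choose $c>0$ such that $f_Y$ is bounded on $[y-c,y+c]$. For $G=|W|$ or $G=W^2$, (A1) and (A3) give
\begin{equation}
\int_{|hu|>c}G(u)f_Y(y+hu)\,du=o(h^r), \label{eqn:tail}
\end{equation}
since the integral is at most $\sup f_Y\int_{|hu|>c}G$, and also at most $h^{-1}\sup_{|hu|>c}G$. On $|hu|>c$, the Taylor polynomial of $f_Y(y+hu)$ is $O(|hu|^r)$, so its integral against $W$ there is $o(h^r)$ too. On $|hu|\le c$, the Taylor remainder divided by $h^r$ is $O(|u|^r)$ and tends to $0$ pointwise. Dominated convergence yields (\ref{eqn:mean}).

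\ppn Next, $\sqrt{nh}\,\hat f[W]$ is the sum of the variables $\xi_k=W(U_k)/\sqrt{nh}$. By (\ref{eqn:tail}) and dominated convergence, $\E|\xi_1|=O(\sqrt{h/n})$, $n\E\xi_1^2\to f_Y(y)\int W^2$ and, for every $\varepsilon>0$,
\[ n\,\E\big(\xi_1^2\,\mathbf 1_{\{|\xi_1|>\varepsilon\}}\big)=\int_{|W|>\varepsilon\sqrt{nh}}W^2(u)f_Y(y+hu)\,du\to0. \]
Lindeberg's theorem gives (\ref{eqn:kclt}).

\ppn Taking $W=K$ and multiplying by $T'(x)$ proves (\ref{eqn:exp}) for $p=0$, with $b_T^{(0)}(x)=T'(x)f_Y''(y)$. To express such quantities on the original scale, write $f=f_X$, $\tau_j=T^{(j)}/T'$ and $F_k=(T')^{k+1}\,(f_Y^{(k)}\circ T)$. The chain rule gives
\begin{equation}
F_0=f,\qquad F_{k+1}=F_k'-(k+1)\tau_2F_k,\qquad \tau_j'=\tau_{j+1}-\tau_2\tau_j. \label{eqn:rec}
\end{equation}
Thus $F_1=f'-\tau_2f$ and
\begin{equation}
(T')^2\,b_T^{(0)}=F_2=f''-3\tau_2f'+(3\tau_2^2-\tau_3)f. \label{eqn:b0}
\end{equation}

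\subsection{Local-likelihood estimators: reduction to a kernel estimator}\label{subsec:red}

Let $p\in\{1,2\}$. The expansion (\ref{eqn:mean}) has an analogue for the model. As $s\downarrow0$, uniformly over $R$ in a bounded subset of $\Ps_p$,
\begin{equation}
\int W(u)e^{R(su)}\,du=\sum_{j=0}^r\frac{s^j}{j!}(e^R)^{(j)}(0)\int u^jW+O(s^{r+1}). \label{eqn:model}
\end{equation}
Indeed $|(e^R)^{(r+1)}(t)|\le Ce^{C|t|^p}$ on such a set. For small $s$ the Taylor remainder is therefore at most $C|su|^{r+1}e^{\eta|u|^p/2}$, which is integrable against $|W|$ by (A3).

\ppn Let $Q\in\Ps_p$ be the Taylor polynomial of degree $p$ of $t\mapsto\log f_Y(y+t)$ at $0$, and set
\[ \delta=\max\big\{h,\ (nh)^{-1/(2r)}\big\}. \]
Then $\delta\to0$, and $\delta^r=\max\{h^r,(nh)^{-1/2}\}$ is the order of the error to be described.

\ppn {\it A crude bound.} The gradient of $\ell$ is $\hat m-M(P)$, where
\[ \hat m=\big(\hat f[u^jK]\big)_{j=0}^p,\qquad M(P)=\Big(\int u^jKe^P\Big)_{j=0}^p. \]
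The map $M$ depends on neither $n$ nor $h$. By (A3) it is smooth near the constant polynomial $Q(0)$. Its Jacobian there is $f_Y(y)(\mu_{i+j})_{i,j=0}^p$, which is positive definite because $\int q^2K>0$ for every polynomial $q\ne0$. Hence $M$ has a Lipschitz local inverse on a neighbourhood of $M(Q(0))$.

\ppn The functions $f_Y(y+\cdot)$ and $e^Q$ have the same derivatives at $0$ up to order $p$. Since $r\ge p+1$, (\ref{eqn:mean}), (\ref{eqn:kclt}) and (\ref{eqn:model}) give
\[ \hat m-M\big(Q(h\,\cdot)\big)=O(h^{p+1})+O_P\big((nh)^{-1/2}\big)=O_P(\delta^{p+1}). \]
Also $Q(h\,\cdot)\to Q(0)$. With probability tending to one, the equation $M(\tilde P)=\hat m$ therefore has a solution near $Q(0)$, and
\begin{equation}
\tilde P=Q(h\,\cdot)+O_P(\delta^{p+1}). \label{eqn:crude}
\end{equation}
As $\ell$ is concave, and strictly so where it is finite, this stationary point is its unique maximiser.

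\ppn {\it The identity.} Since $L$ is a linear combination of $K,uK,\ldots,u^pK$, the equation $\hat m=M(\tilde P)$ implies
\begin{equation}
\hat f[L]=\int L(u)e^{\tilde P(u)}\,du. \label{eqn:key}
\end{equation}
Put $\tilde R(t)=\tilde P(t/\delta)$ and $R_n(t)=Q(ht/\delta)$. The $R_n$'s are bounded in $\Ps_p$ because $h\le\delta$, and $\tilde R=R_n+O_P(\delta)$ by (\ref{eqn:crude}). So (\ref{eqn:model}) applies to the right-hand side of (\ref{eqn:key}), with $s=\delta$ and $R=\tilde R$. By (\ref{eqn:L}), only two terms survive:
\[ \hat f[L]=e^{\tilde P(0)}+\frac{\kappa_p}{r!}\,\delta^r(e^{\tilde R})^{(r)}(0)+O_P(\delta^{r+1}). \]
The map $R\mapsto(e^R)^{(r)}(0)$ is smooth, so replacing $\tilde R$ by $R_n$ costs another $O_P(\delta^{r+1})$. Finally, $\delta^r(e^{R_n})^{(r)}(0)=h^r(e^Q)^{(r)}(0)$. Hence
\begin{equation}
\tilde f_Y^{(p)}(y)=\hat f[L]-\frac{\kappa_p}{r!}\,h^r(e^Q)^{(r)}(0)+O_P(\delta^{r+1}). \label{eqn:red}
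\end{equation}

\ppn The remainder is $o_P\big(h^r+(nh)^{-1/2}\big)$. Apply (\ref{eqn:mean}) and (\ref{eqn:kclt}) with $W=L$, and multiply by $T'(x)$. This proves (\ref{eqn:exp}), with
\begin{equation}
b_T^{(p)}(x)=T'(x)\left\{f_Y^{(r)}(y)-(e^Q)^{(r)}(0)\right\}. \label{eqn:b}
\end{equation}
The next two subsections only write (\ref{eqn:b}) out in the form given by \cite{GW16}. In them, $\beta=(\log f_Y)'(y)$ and $\gamma=(\log f_Y)''(y)$, so that $\beta=f_Y'/f_Y$ and $\beta^2+\gamma=f_Y''/f_Y$ at $y$.

\subsection{Local-likelihood estimators: the log-linear bias}

For $p=1$, $(e^Q)''(0)=f_Y\beta^2=(f_Y')^2/f_Y$. Hence
\begin{equation}
(T')^2\,b_T^{(1)}=F_2-\frac{F_1^2}{F_0}=f''-\frac{f'^2}{f}-\tau_2f'+(2\tau_2^2-\tau_3)f, \label{eqn:b1}
\end{equation}
which is (3.9) of \cite{GW16}.\footnote{For $T=\log$ this is $b^{(1)}_{\log}=x^2(f''-f'^2/f)+xf'$. The last sign is misprinted in their display of this special case.}

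\subsection{Local-likelihood estimators: the log-quadratic bias}

For $p=2$,
\[ (e^Q)^{(4)}(0)=f_Y\,(\beta^4+6\beta^2\gamma+3\gamma^2)=f_Y\,\{3(\beta^2+\gamma)^2-2\beta^4\}=3\,\frac{(f_Y'')^2}{f_Y}-2\,\frac{(f_Y')^4}{f_Y^3}, \]
so that $(T')^4\,b_T^{(2)}=F_4-3F_2^2/F_0+2F_1^4/F_0^3$. Two more steps of (\ref{eqn:rec}) give
\begin{align*}
F_3={}&f'''-6\tau_2f''+(15\tau_2^2-4\tau_3)f'-(15\tau_2^3-10\tau_2\tau_3+\tau_4)f,\\
F_4={}&f''''-10\tau_2f'''+(45\tau_2^2-10\tau_3)f''-(105\tau_2^3-60\tau_2\tau_3+5\tau_4)f'\\
&+(105\tau_2^4-105\tau_2^2\tau_3+10\tau_3^2+15\tau_2\tau_4-\tau_5)f.
\end{align*}
Expanding $F_2^2$ and $F_1^4$ and collecting terms,
\begin{align}
(T')^4\,b_T^{(2)}={}&f''''-3\frac{f''^2}{f}+2\frac{f'^4}{f^3}-2\tau_2\Big(5f'''-9\frac{f'f''}{f}+4\frac{f'^3}{f^2}\Big)+3\tau_2^2\Big(9f''-5\frac{f'^2}{f}\Big)-4\tau_3f''\notag\\
&-(59\tau_2^3-42\tau_2\tau_3+5\tau_4)f'+(80\tau_2^4-87\tau_2^2\tau_3+7\tau_3^2+15\tau_2\tau_4-\tau_5)f. \label{eqn:b2}
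\end{align}
This is (3.12) of \cite{GW16}, and the proof for independent observations is complete.

\subsection{Dependent observations}\label{subsec:dep}

\citet[Section 3.4]{GW16} add that their limits persist under strong mixing. Let $\alpha(m)$ be the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $k$, $A\in\sigma(X_j:j\le k)$ and $B\in\sigma(X_j:j\ge k+m)$. The assumption is the following.
\begin{itemize}
\item[(A4)] $(X_k)$ is strictly stationary, with $\alpha(m)=O(m^{-\omega})$ for some $\omega>2$. The function $(1+|u|^p)K(u)$ is bounded. On a fixed neighbourhood of $(x,x)$, the pairs $(X_1,X_{1+m})$, $m\ge1$, have uniformly bounded densities.
\end{itemize}
The mixing rate is theirs. The other two conditions, which they do not state, are of the kind customary in this setting \citep{Robinson83}. An example below shows that the mixing rate alone is not enough.

\ppn Independence was used only for (\ref{eqn:kclt}), so only (\ref{eqn:kclt}) has to be proved again. Such limits are known, see \cite{Robinson83} and \cite{ElM11}. The proof below is a version of the Lindeberg-type telescoping of \cite{Rio95} and \citet[Lemma 3]{Bardet08}. It uses the inequality of \cite{Ibragimov62}: if $A$ and $B$ are bounded complex variables, measurable for the two $\sigma$-fields above respectively, then $\cov(A,B)=\E(AB)-\E A\,\E B$ has modulus at most $16\,\alpha(m)\|A\|_\infty\|B\|_\infty$.

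\ppn Fix $t\in\R$, and put $\zeta_k=e^{it\xi_k}-1$ and $\Pi_k=e^{it(\xi_1+\cdots+\xi_k)}$, with $\Pi_0=1$. Since $|\zeta_k|\le|t\xi_k|$,
\[ |\zeta_k|\le C/\sqrt{nh},\qquad \E|\zeta_k|\le C\sqrt{h/n},\qquad \E|\zeta_j\zeta_k|\le Ch/n\quad(j\neq k). \]
For the last bound, take $c$ small. Use the joint density where $Y_j$ and $Y_k$ are both within $c$ of $y$, and use (\ref{eqn:tail}) and the boundedness of $W$ elsewhere. Now $\Pi_{k-1}=1+\sum_{j<k}\Pi_{j-1}\zeta_j$, so
\[ \E\Pi_k-\E e^{it\xi_1}\,\E\Pi_{k-1}=\cov(\Pi_{k-1},\zeta_k)=\sum_{j<k}\cov(\Pi_{j-1}\zeta_j,\zeta_k). \]
Each summand is $O(h/n)$ by the moment bounds, and $O(\alpha(k-j)/(nh))$ by Ibragimov's inequality. Iterating over $k$,
\[ \big|\E\Pi_n-(\E e^{it\xi_1})^n\big|\le C\sum_{m\ge1}\min\{h,\alpha(m)/h\}. \]
The $m$th term tends to $0$ and is at most $\sqrt{\alpha(m)}$, which is summable. So the characteristic function of $\sum_k\xi_k$ differs by $o(1)$ from its value under independence. Centring multiplies both by the same number of modulus one. This gives (\ref{eqn:kclt}) and completes the proof of the Theorem. \qed

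\ppn To see that some condition on pairs is needed, let $X_k=X^*_{k+B_k}$, where the $X_j^*$'s have density $f_X$, the $B_k$'s are Bernoulli$(1/2)$, and all are independent. This sequence is stationary, with $\alpha(m)=0$ for $m\ge2$. For $2\le j\le n$, $X_j^*$ occurs $N_j=1-B_j+B_{j-1}$ times in the sample, and $n^{-1}\sum_jN_j^2\to3/2$ almost surely. Lindeberg's theorem, applied conditionally on the $B_k$'s, shows that the limiting variance in (\ref{eqn:kclt}), and hence in (\ref{eqn:clt}), is multiplied by $3/2$.

\section{Concluding remarks}\label{sec:ccl}

By (\ref{eqn:red}), a local-likelihood density estimator is, to the order that matters, a kernel estimator shifted by a constant. This explains both parts of its limit law: the variance is that of the equivalent kernel, and the bias is the bias of that kernel at the true density less its bias at the local model. Nothing in Subsection \ref{subsec:red} is special to $p\le2$. For higher degrees one takes for $r$ the smallest even integer above $p$, and for $L$ the function $qK$, $q\in\Ps_p$, which satisfies (\ref{eqn:L}).

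\ppn Like the limit statements which it reproves, the Theorem concerns a fixed $x>0$ and a deterministic bandwidth. The informal discussion in \cite{GW16} of points approaching the boundary and of nearest-neighbour bandwidths has not been addressed. It would call for a version of (\ref{eqn:red}) that is uniform in $x$ and $h$.

\end{document}
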